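# The Convergence Theorem for Learned Proximal Alternating Minimization Is Sharp: Nonstationary Accumulation Points and an $\epsilon^{-4}$ Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learned proximal alternating minimization algorithm (LPAM) of Chen, Liu and Zhang has two guarantees. One selected subsequence of its iterates accumulates only at Clarke stationary points, and with Huber smoothing it stops within $O(\epsilon_{\rm tol}^{-4})$ iterations. We show that both guarantees are sharp for every choice of the algorithm's parameters and whatever its learned steps propose. As in the original analysis, the line search restarts at each iteration. First, we construct a coercive, weakly convex, semialgebraic objective on $\mathbb R^3\times\mathbb R^2$ for which the iterates, from an open set of initial points, accumulate on a whole circle. Only a short arc of this circle is stationary, and a proportion of the iterates as close to one as desired stays a fixed distance from all stationary points. The cause is the nonsmooth coupling, which lets the two blocks leapfrog each other across a kink. Second, for each small tolerance we give a convex problem in two variables that requires $\Omega(\epsilon_{\rm tol}^{-4})$ iterations.

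## 1 Introduction

Learned optimization algorithms combine trainable steps with a classical safeguard. The safeguard is meant to ensure that the resulting network approximates a solution of a variational model, however the training turns out. LPAM [6] applies this design to the two-block problem
$$\text{minimize}\quad \Phi(x_1,x_2)=H_1(x_1)+H_2(x_2)+H(x_1,x_2).$$
Its distinguishing feature is that the coupling term $H$ may be nonsmooth. The algorithm descends on a smoothing $\Phi_\epsilon$ and reduces $\epsilon$ whenever $\nabla\Phi_\epsilon$ is small.

Theorem 1 of [6] proves stationarity for the accumulation points of those iterates at which $\epsilon$ is reduced. A network of prescribed depth usually outputs some other iterate. One would therefore like the same conclusion for the full sequence, at least for semialgebraic objectives such as the model used in [6]. This looks plausible, because every step passes a sufficient decrease test and the subgradient method has this property with no test at all. One would also like to replace the factor $L_\epsilon^2$ in the complexity bound of [6] by the usual $L_\epsilon$, where $L_\epsilon$ is the Lipschitz constant of $\nabla\Phi_\epsilon$.

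In this work we show that neither improvement is possible. The mechanism behind the first result is already visible for $|x_2-x_1|$ with $x_1<x_2$. A long gradient step carries $x_1$ past $x_2$, and the next step carries $x_2$ past $x_1$ by the same length. The pair moves while the objective stays the same. More generally, on $\max\{F_+,F_-\}$ the first block may see only $F_+$ and the second only $F_-$. A variable of the first block that occurs only in $F_-$ is then never used, even if it gives a descent direction.

## 2 Related work

### 2.1 Related work on smoothing and learned descent algorithms

The rule for reducing $\epsilon$ comes from the smoothing gradient methods surveyed by X. Chen [4]. The learnable descent algorithm [5] combines it with learned steps in one block. LAMA [9] treats two blocks with a smooth coupling. Like LPAM, both are proved to have stationary accumulation points along the selected subsequence.

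For variable smoothing with suitable prescribed schedules, Xu, Li and Pong [15] prove convergence of the whole sequence under the Kurdyka–Łojasiewicz (KL) property. Without such a hypothesis, Tao [13] constructs runs of a variable smoothing method that accumulate on a circle. Those examples are obtained by Whitney extension along a prescribed orbit, and all their accumulation points are stationary in the sense considered there.

### 2.2 Related work on counterexamples and lower bounds

On a locally Lipschitz semialgebraic function, a bounded subgradient sequence with vanishing, nonsummable steps accumulates only at Clarke stationary points [8, 2]. Nonstationary accumulation points are known for less regular functions [7, 12]. The closest example is due to Ríos-Zertuche [12]. Its objective is not constant on a connected set of critical points, so it is not semialgebraic. Its nonstationary accumulation points are visited for a vanishing fraction of the time.

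For block methods, Powell [11] showed that exact minimization over three blocks can cycle near nonstationary points of a smooth function. This cannot happen with two blocks [10]. With a nonsmooth coupling, block descent without smoothing can stall at a point that is optimal in each block separately; see [14]. Our nonstationary points are of a different kind, since the first block alone has a descent direction there.

The order $\eta^{-2}$ for reaching gradient norm $\eta$ by steepest descent is sharp when the Lipschitz constant is fixed [3]. Our lower bound also attains the square of the Lipschitz constant. It uses the familiar fact that a step of size $2/L$ reflects a quadratic of curvature $L$ about its minimizer.

## 3 Contributions and Organization

We prove two results, each for arbitrary algorithm parameters and arbitrary learned steps.

(i) The selected subsequence in [6, Theorem 1] cannot be replaced by the full sequence, even for weakly convex semialgebraic objectives. The failure occurs on an open set of initial points and affects most iterates (Theorem 1).

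(ii) The bound $O(\epsilon_{\rm tol}^{-4})$ is attained by convex problems in two variables, chosen depending on the tolerance (Theorem 2).

Section 4 recalls the algorithm. Section 5 constructs the circle and proves Theorem 1. Section 6 proves Theorem 2 and shows that small initial step sizes restore stationarity of all accumulation points.

We use the following notation.

1. $X=(x_1,x_2)$, and $\nabla_i$ is the gradient in $x_i$. A plus sign marks a value after a step.
2. $\partial^c\Phi$ is the Clarke subdifferential, and $\operatorname{crit}\Phi=\{X:0\in\partial^c\Phi(X)\}$.
3. The constants $c,C>0$, and those in $O(\cdot)$, do not depend on $\epsilon$ or on the iteration. The symbol $o(\cdot)$ refers to $\epsilon\to0$ and is uniform in the iteration.

## 4 The LPAM Algorithm

Our objectives and their smoothings have the form
$$\Phi=f+|g|,\qquad \Phi_\epsilon=f+h_\epsilon(g),\qquad h_\epsilon(s)=\begin{cases}s^2/(2\epsilon),&|s|\le\epsilon,\\ |s|-\epsilon/2,&|s|>\epsilon.\end{cases}\tag{1}$$
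Here $f,g\in C^2$, the derivatives $\nabla^2f,\nabla g,\nabla^2g$ are bounded, and $\Phi$ is coercive. This is the Huber smoothing used in [6, Section 7]. It satisfies conditions (C1)–(C4) there, with $L_\epsilon=O(1/\epsilon)$. In particular, $\Phi_\epsilon+\epsilon/2$ is at least $\Phi$ and is nondecreasing in $\epsilon$. Also, every limit of $\nabla\Phi_\epsilon(X)$ as $X\to\bar X$ and $\epsilon\to0$ lies in $\partial^c\Phi(\bar X)$.

The *parameters* of LPAM are $\rho,\gamma,\delta,\bar\alpha,\bar\beta\in(0,1)$ and $a,\sigma,\epsilon_0>0$.

**Algorithm 1 (LPAM).** Given $X=X^k$ and $\epsilon=\epsilon_k$:

1. Compute a learned candidate $U=(u_1,u_2)$. Set $X^{k+1}=U$ if
$$\Phi_\epsilon(X)-\Phi_\epsilon(U)\ge a\|U-X\|^2,\qquad a\|\nabla\Phi_\epsilon(X)\|\le\|u_1-x_1\|+\|u_2-x_2\|.\tag{2}$$
2. Otherwise, for $j=0,1,2,\dots$ form the trial point $V=(v_1,v_2)$ by
$$v_1=x_1-\bar\alpha\rho^j\nabla_1\Phi_\epsilon(x_1,x_2),\qquad v_2=x_2-\bar\beta\rho^j\nabla_2\Phi_\epsilon(v_1,x_2).$$
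Let $X^{k+1}$ be the first trial point with
$$\Phi_\epsilon(X)-\Phi_\epsilon(V)\ge\delta\|V-X\|^2.\tag{3}$$
3. If $\|\nabla\Phi_\epsilon(X^{k+1})\|<\sigma\gamma\epsilon$, set $\epsilon_{k+1}=\gamma\epsilon$. Otherwise set $\epsilon_{k+1}=\epsilon$.
4. Stop if $\sigma\epsilon_k<\epsilon_{\rm tol}$.

In [6] the candidate is a residual update with learned step sizes. We allow it to be any point. The line search restarts from $j=0$ at every iteration, as in the statement and proof of [6, Lemma 1]. We make no claim about a variant that keeps the reduced steps.

A *stage* is a maximal run of iterations with the same $\epsilon$, and this $\epsilon$ is its *level*. By [6, Lemma 1], every stage is finite, and (3) holds as soon as $\rho^j\le(\delta+L_\epsilon/2)^{-1}$. By (2), an accepted candidate satisfies
$$\|U-X\|\ge\frac a{\sqrt2}\|\nabla\Phi_\epsilon(X)\|,\qquad \Phi_\epsilon(X)-\Phi_\epsilon(U)\ge\frac{a^3}2\|\nabla\Phi_\epsilon(X)\|^2.\tag{4}$$

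## 5 Analysis of the Accumulation Points

Each stage of our example has two phases. The blocks first leapfrog once around a circle. They then settle near a local minimizer of $\Phi_\epsilon$, almost where they started. Reducing $\epsilon$ puts this point outside the quadratic part of $h_\epsilon$, which starts the next lap.

### 5.1 The objective

Fix the parameters and a number $\vartheta\in(0,1)$. Put
$$b=\frac{1+\gamma}2,\quad A=1-b,\quad B=1+b,\quad \kappa=\frac{\log(b/\gamma)}{2\pi},\quad T=\frac7{\rho\gamma^2},\quad\lambda=\frac{\vartheta\gamma(1-\gamma)}T.$$
Define $\mu,R_1,R_2>0$ by
$$R_1^2=\bar\alpha A/\mu,\qquad R_2^2=\bar\beta B/\mu,\qquad \delta(R_1^2+R_2^2)=A\kappa\rho\gamma/6.\tag{5}$$
Identify $\mathbb R^2$ with $\mathbb C$ and write
$$x_1=R_1(z_1,w),\quad x_2=R_2z_2,\quad z_i=(1+r_i)e^{\mathrm i\theta_i},\quad \Theta=\theta_2-\theta_1,\quad D=\sin\Theta.$$
Bounds on $\theta_1$ and $\Theta$ refer to their representatives in $(-\pi,\pi]$.

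Let $\chi=\chi(\theta_1)\in[0,1]$ be a $C^2$ piecewise polynomial function of $\cos\theta_1$ that vanishes exactly for $|\theta_1|\le\lambda$ and equals $1$ for $|\theta_1|\ge2\lambda$. Set
$$F_+=A\Big(D+\frac\kappa2D^2\Big),\qquad F_-=-BD-\chi w,\qquad Q=\frac\omega2\chi\,(Ar_1^2+Aw^2+Br_2^2).$$
Let $\mathcal N=\{|r_1|,|r_2|,|w|<1/4\}$ and $\mathcal S=\mathcal N\cap\{|\theta_1|<\lambda\}$. We choose the constant $\omega$ so large that
$$e^{-\omega}\le\gamma^2/4,\qquad 2/\omega<a^3A^2/(8R_1^2),\tag{6}$$
and that $\mathcal S$ contains the closed ball of radius $\sqrt{2/(a\omega)}$ about each point with $|r_1|,|r_2|,|w|\le1/8$ and $|\theta_1|\le\lambda/2$.

Take a semialgebraic $C^2$ cutoff $\varphi$ with values in $[0,1]$, equal to $1$ on $\mathcal N$ and supported in $\{|r_1|,|r_2|,|w|\le1/2\}$. Take a coercive semialgebraic $C^2$ function $P\ge0$ that has bounded first and second derivatives and vanishes on this support. Define
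$$g=\varphi\,\frac{F_+-F_-}2,\qquad f=\varphi\Big(\frac{F_++F_-}2+Q\Big)+P.$$
Then $\Phi=f+|g|$ is semialgebraic and of the form (1), hence weakly convex. On $\mathcal N$,
$$\Phi=\max\{F_+,F_-\}+Q,\qquad g=D+\frac{A\kappa}4D^2+\frac{\chi w}2.$$
Since $A+B=2$, we have $\max\{F_+,F_-\}\ge(BF_++AF_-)/2\ge-A\chi w/2$. Together with $Q\ge\omega A\chi w^2/2$, this gives the global bound
$$\Phi_\epsilon\ge-\min\{|w|,1/\omega\}-\epsilon/2.\tag{7}$$

We index the trial points by $t=\mu\rho^j$. By (5), a trial is a gradient step of size $t/A$ in $(z_1,w)$, followed by one of size $t/B$ in $z_2$. In polar form,
$$z_1^+=e^{\mathrm i\theta_1}\Big(1+r_1-\frac tA\,\partial_{r_1}\Phi_\epsilon-\frac{\mathrm i\,t}{A(1+r_1)}\,\partial_{\theta_1}\Phi_\epsilon\Big).\tag{8}$$
The formula for $z_2^+$ is analogous, with $B$ in place of $A$ and derivatives taken at $(v_1,x_2)$. We write $\phi_i$ for the resulting change of $\theta_i$. Since $L_\epsilon=O(1/\epsilon)$, there is $\tau_0>0$ such that the accepted trial has $t\ge\tau_0\epsilon$ for all small $\epsilon$.

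Finally, put
$$q=1/50,\qquad C_1=1/(\delta\min_iR_i^2),\qquad M=2(7T+C_1)/\gamma.$$

**Definition 1.** A point is *ready at level $\epsilon$* if
$$|\Theta/\epsilon-b/\gamma|<\epsilon^{1/4},\qquad |r_1|,|r_2|<M\epsilon,\qquad |r_1-r_2|<\epsilon^{1+q},\qquad |w|<\epsilon^2.$$

### 5.2 The leapfrog phase

**Lemma 1.** *Let $\epsilon$ be sufficiently small. Repeat steps 1–2 of Algorithm 1 from a point that is ready at level $\epsilon$. Then some iterate has $g<\epsilon$, and the following statements hold up to and including the first such iterate.*

1. *We have $\|\nabla\Phi_\epsilon\|\ge A/(2R_1)$ and $\Theta,r_1,r_2,w=O(\epsilon)$.*
2. *Each step has $2\epsilon\le\phi_1\le T\epsilon$, and these increments sum to $2\pi+O(\epsilon^q)$.*
3. *The first iterate with $g<\epsilon$ satisfies*
$$\Theta=\epsilon+O(\epsilon^2),\quad |r_i|\le\Big(\frac{\gamma M}4+7T\Big)\epsilon,\quad |r_1-r_2|\le\frac{\gamma^2}2\epsilon^{1+q},\quad |w|\le\frac{\gamma^2}4\epsilon^2.\tag{9}$$

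**Proof of Lemma 1.** We first study one iteration from a point $X$ with
$$g\ge\epsilon,\quad 0<\Theta\le\epsilon/\gamma,\quad |r_i|\le2M\epsilon,\quad |r_1-r_2|\le2\epsilon^{1+q},\quad |w|\le\epsilon^2.\tag{10}$$
A ready point satisfies (10) because $\gamma<b<1$. At any such $X$ we have $D\ge\epsilon-O(\epsilon^2)$. Moreover, $\Phi_\epsilon$ and $F_++Q-\epsilon/2$ have the same value and gradient there. Thus $\Phi_\epsilon(X)=O(\epsilon)$ and
$$\partial_{\theta_1}\Phi_\epsilon=-A(1+\kappa D)+O(\epsilon^2),\qquad \partial_{r_1}\Phi_\epsilon=A\omega\chi r_1,\qquad \partial_w\Phi_\epsilon=A\omega\chi w.$$

*Step one: candidates and long trials are rejected.* The last display gives $\|\nabla\Phi_\epsilon(X)\|\ge A/(2R_1)$. By (7), no point lowers $\Phi_\epsilon$ by more than $2/\omega$. Hence (4) and (6) exclude every candidate.

Every trial has $t\le\mu$ and
$$w^+=(1-t\omega\chi)w=O(\epsilon^2).$$
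By (7), it lowers $\Phi_\epsilon$ by at most $O(\epsilon)$. Since $\|V-X\|\ge R_1t/2$, the test (3) forces $t\le C\sqrt\epsilon$.

*Step two: expansion of a trial.* Let $3\epsilon/\gamma\le t\le C\sqrt\epsilon$. Formula (8) gives
$$z_1^+=e^{\mathrm i\theta_1}\big[1+(1-t\omega\chi)r_1+\mathrm i\,t\,(1+\kappa D-r_1+O(\epsilon^2))\big].$$
Taking argument and modulus, and using $\epsilon\le t$, we obtain
$$\phi_1=t(1+\kappa D-2r_1)+O(t^3),\qquad r_1^+=(1-t\omega\chi)r_1+t^2/2+O(t^3).\tag{11}$$
The angle difference is now $\Theta-\phi_1\le-t/2$. Therefore $g(v_1,x_2)\le-\epsilon$, and the second block uses the gradient of $F_-+Q$. There $\partial_{\theta_2}\Phi_\epsilon=-B+O(t^2)$, and $\chi$ has changed by $O(t)$. The same computation yields
$$\phi_2=t(1-2r_2)+O(t^3),\qquad r_2^+=(1-t\omega\chi)r_2+t^2/2+O(t^3),\tag{12}$$
with $\chi$ still evaluated at $X$. Consequently,
$$D^+=D-\kappa tD+2t(r_1-r_2)+O(t^3).\tag{13}$$

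*Step three: the accepted trial.* By (11) and (12), $Q$ changes by $O(t^3)$, and $\|V-X\|^2=(R_1^2+R_2^2+o(1))t^2$. In the present range, $t\epsilon^{1+q}+t^3=o(t^2)$. So (5) and (13) give
$$(F_++Q)(X)-(F_++Q)(V)-\delta\|V-X\|^2=A\kappa t\Big(D-\frac{\rho\gamma}6t+o(t)\Big).\tag{14}$$
On $\mathcal N$ we have $\Phi_\epsilon\ge F_++Q-\epsilon/2$. Hence (3) requires (14) to be nonnegative, which implies $t\le(6+o(1))\epsilon/(\rho\gamma^2)$.

Conversely, some trial has $t\in[3\epsilon/\gamma,\,3\epsilon/(\rho\gamma)]$. For this trial (14) is at least $c\epsilon^2$, and $g(V)\ge\epsilon-O(\epsilon^2)$. The excess of $\Phi_\epsilon(V)$ over $(F_++Q)(V)-\epsilon/2$ is
$$\max\{\epsilon-g(V),0\}^2/(2\epsilon)=O(\epsilon^3).$$
So this trial passes (3). The line search takes the largest $t$ that passes, and therefore the accepted trial satisfies
$$3\epsilon/\gamma\le t\le(6+o(1))\epsilon/(\rho\gamma^2).$$
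In particular $t\le T\epsilon$ and $2\epsilon\le\phi_1\le T\epsilon$.

*Step four: summation.* By (13), each step from a point satisfying (10) lowers $\log D$ by $\kappa t(1+O(\epsilon^q))$ and leaves $D\ge\epsilon-O(\epsilon^2)$. Initially $\log(D/\epsilon)=2\pi\kappa+O(\epsilon^{1/4})$. Thus $\sum t\le7$ over any initial run of such steps.

By (11) and (12), each of $r_1,r_2,r_1-r_2,w$ is multiplied by $1-t\omega\chi\in[0,1]$ and then perturbed. The perturbation is at most $Tt\epsilon$ for $r_i$, is $O(t\epsilon^2)$ for $r_1-r_2$, and is zero for $w$. Their sums are at most $7T\epsilon$, $O(\epsilon^2)$ and $0$. By induction, (10) persists until $g<\epsilon$. This must occur, because $t\ge3\epsilon/\gamma$ and $\sum t\le7$.

The last step changes $D$ by $O(\epsilon^2)$, so it ends with both $\Theta$ and $g$ equal to $\epsilon+O(\epsilon^2)$. The gradient bound still holds there, since $h_\epsilon'(g)=1-O(\epsilon)$. It also follows that $\sum t=2\pi+O(\epsilon^q)$, and by (11) the same holds for $\sum\phi_1$. On this lap $\sum t\chi\ge1$, so
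$$\prod(1-t\omega\chi)\le e^{-\omega}\le\gamma^2/4.$$
Combining this with the bounds on the perturbations proves (9). $\square$

### 5.3 The settling phase

Near a minimizer of $\Phi_\epsilon$, a few values of $\tau=t/\epsilon$ could allow a long, barely damped oscillation. We avoid them by the choice of scale. Put
$$m_1(\tau)=1-\tau/A,\qquad m_2(\tau)=(1-\tau/A)(1-\tau/B).$$

**Definition 2.** The level $\epsilon$ is *nonresonant* if $\big||m_i(\tau)|-1\big|\ge\epsilon^{1/4}$ for $i=1,2$ and every $\tau=\mu\rho^j/\epsilon\ge\tau_0$.

**Lemma 2.** *There are arbitrarily small $\epsilon_*>0$ such that $\epsilon_*\gamma^l$ is nonresonant for every $l\ge0$.*

**Proof of Lemma 2.** For $\nu\le1$, consider the set of $\tau\ge\tau_0$ with $\min_i\big||m_i(\tau)|-1\big|<\nu$. The four polynomials $m_i\pm1$ have degree one or two. So this set lies in a fixed compact subinterval of $(0,\infty)$ and has measure $O(\sqrt\nu)$.

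Draw $\epsilon_*\in[s/2,s]$ with $\log\epsilon_*$ uniformly distributed. For each $l$, only $O(1)$ indices $j$ can put $\mu\rho^j/(\epsilon_*\gamma^l)$ in that interval. Hence level $\epsilon_*\gamma^l$ is resonant with probability $O((s\gamma^l)^{1/8})$. For small $s$, these probabilities sum to less than one. $\square$

**Lemma 3.** *Let $\epsilon$ be sufficiently small and nonresonant, and let $\epsilon^2\le\eta\le\epsilon^{1/3}$. Repeat steps 1–2 of Algorithm 1 from a point that satisfies (9), $g<\epsilon$ and $|\theta_1|\le\lambda/4$. Then:*

1. *An iterate with $\|\nabla\Phi_\epsilon\|<\eta$ is reached within $\epsilon^{-19/20}$ steps.*
2. *Until then $\Theta,r_1,r_2,w=O(\epsilon)$, and $\sum|\phi_1|=O(\epsilon^{1/40})$.*
3. *The first such iterate is ready at level $\gamma\epsilon$.*

**Proof of Lemma 3.** On $\mathcal S$ we have $\chi=0$, so $\Phi_\epsilon=W(D)$ with
$$W(D)=-bD+\frac{A\kappa}4D^2+h_\epsilon\Big(D+\frac{A\kappa}4D^2\Big).$$
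The function $W$ is convex, because $h_\epsilon$ is convex and $h_\epsilon'\ge-1$. Let $I$ be the interval around $D=0$ on which $|g|\le\epsilon$. On $I$ we have $W''=\epsilon^{-1}(1+O(\epsilon))$, so the minimizer of $W$ is $D_*=b\epsilon+O(\epsilon^2)$. Define
$$\xi=(D-D_*)/\epsilon,\qquad y=\sqrt{2(W(D)-W(D_*))/\epsilon},$$
and let $\psi$ be the projection of $\mathbb R$ onto $[-B,A]$. Then
$$W'(D)=\xi(1+O(\epsilon)),\quad y=|\xi|(1+O(\epsilon))\qquad\text{for }D\in I,\tag{15}$$
$$W'(D)=\psi(\xi)+O(\epsilon+|D|)\qquad\text{for }|D|\le\sqrt\epsilon.\tag{16}$$
Initially $D\in I$ and $\xi=A+O(\epsilon)$. Since $A<B$, the initial sublevel set of $W$ lies in $I$, and $y\le1$ on it.

*Step one: a single iteration.* Consider an iterate with $D$ in this sublevel set, $|\Theta|\le2\epsilon$, $|r_i|\le M\epsilon$ and $|w|\le\epsilon^2$. Suppose also that
$$|\theta_1|\le\lambda/2,\qquad \|\nabla\Phi_\epsilon\|\ge\eta.\tag{17}$$
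By (15), $cy\le\|\nabla\Phi_\epsilon\|\le Cy$. In particular $y\ge c\epsilon^2$.

An accepted candidate would satisfy $a\|U-X\|^2\le2/\omega$ by (2) and (7), and so would lie in $\mathcal S$. It could then lower $\Phi_\epsilon$ by at most $\epsilon y^2/2$, which contradicts (4). Hence the line search is used.

The trials leave $w$ unchanged. By (3) and (7), the accepted one has $\|V-X\|=O(\sqrt\epsilon)$. Thus $V$ and $(v_1,x_2)$ lie in $\mathcal S$, and each $z_i$ moves perpendicularly to itself. We obtain
$$0\le r_i^+-r_i\le|z_i^+-z_i|^2\le C_1\epsilon\,(y^2-y_+^2).\tag{18}$$
The right side sums to at most $C_1\epsilon$, so (9) shows that $|r_i|\le\frac34\gamma M\epsilon$ throughout. Therefore all our assumptions on the iterate persist, except possibly (17). Since $|z_1^+-z_1|\ge c\tau\epsilon y$ with $\tau=t/\epsilon\ge\tau_0$, inequality (18) also gives
$$y_+^2\le(1-c\tau^2\epsilon)\,y^2.\tag{19}$$

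*Step two: a one-dimensional model.* Suppose $\tau\le\epsilon^{-1/8}$, and let $\tilde\xi,\tilde D$ be the values at $(v_1,x_2)$. The angles $\phi_i$ are $O(\tau\epsilon)$. Formulas (8) and (15) give
$$\tilde\xi=(m_1(\tau)+O(\tau\epsilon))\,\xi,\qquad \xi^+=\tilde\xi-\frac\tau B(1+O(\epsilon))\,W'(\tilde D).$$
Define
$$G_\tau(\xi)=m_1(\tau)\xi-\frac\tau B\,\psi(m_1(\tau)\xi).$$
This map is piecewise affine with slopes $m_1(\tau)$ and $m_2(\tau)$, so its Lipschitz constant is $O(\tau^2)$. Using (15), (16) and $\tau^2\epsilon\le\epsilon^{3/4}$, we find
$$y_+=|G_\tau(\pm y)|+O(\epsilon^{3/4}),\tag{20}$$
where the sign is that of $\xi$. If $y\le\epsilon^{1/6}$, then $\tilde\xi=o(1)$ and $\tilde D\in I$. In that case (15) applies to both blocks and gives
$$y_+=\big(|m_2(\tau)|+O(\epsilon^{3/4})\big)\,y.\tag{21}$$

*Step three: counting the steps.* Consider the steps taken before (17) first fails. Along them $y$ decreases, and it lies in $[c\epsilon^2,1]$ at the start of each step. There are four kinds of step.

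(a) $\tau>\epsilon^{-1/8}$. By (19), there are $O(\epsilon^{-3/4}\log(1/\epsilon))$ such steps.

(b) $\tau\le\epsilon^{-1/8}$ and $y\le\epsilon^{1/6}$. Nonresonance, (21) and $y_+\le y$ give $y_+\le(1-\epsilon^{1/4}/2)y$. There are $O(\epsilon^{-1/4}\log(1/\epsilon))$ such steps.

(c) $y-y_+\ge\epsilon^{1/2}$. There are at most $\epsilon^{-1/2}$ such steps.

(d) None of the above. Then (20) gives $\big||G_\tau(\pm y)|-y\big|\le2\epsilon^{1/2}$. For fixed $\tau$ and sign, the function $y\mapsto|G_\tau(\pm y)|-y$ has at most four affine pieces on $[0,\infty)$. By nonresonance, each slope has modulus at least $\epsilon^{1/4}$. Only $O(\log(1/\epsilon))$ values of $\tau$ are possible. Hence $y$ lies in a fixed union of $O(\log(1/\epsilon))$ intervals, each of length at most $4\epsilon^{1/4}$. By (19), each such step lowers $y$ by at least $c\epsilon^{7/6}$. There are therefore $O(\epsilon^{-11/12}\log(1/\epsilon))$ such steps.

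For small $\epsilon$, the total number of steps is thus $n\le\epsilon^{-19/20}$. The Cauchy–Schwarz inequality and (18) give
$$\sum|\phi_i|\le2\sum|z_i^+-z_i|\le2\sqrt{nC_1\epsilon}=O(\epsilon^{1/40}).\tag{22}$$
So the first condition in (17) cannot be the one that fails. This proves statements 1 and 2.

*Step four: readiness.* At the final iterate, (15) gives $\xi=O(\epsilon^{1/3})$. Hence $\Theta/(\gamma\epsilon)=b/\gamma+O(\epsilon^{1/3})$. We already know that $|r_i|<M\gamma\epsilon$ and $|w|<(\gamma\epsilon)^2$.

In each step,
$$r_i^+-r_i=(1+r_i)(\sec\phi_i-1),\qquad \phi_1-\phi_2=\Theta-\Theta^+=O(\epsilon).$$
So $r_1-r_2$ changes by $O(\epsilon(|\phi_1|+|\phi_2|))$. By (22), its total change is $O(\epsilon^{1+1/40})=o(\epsilon^{1+q})$. With (9), this gives $|r_1-r_2|<(\gamma\epsilon)^{1+q}$. $\square$

### 5.4 The limit set

**Theorem 1.** *Fix any parameters of Algorithm 1 and any $\vartheta\in(0,1)$, and let $\epsilon_{\rm tol}=0$. There are a weakly convex semialgebraic objective $\Phi$ of the form (1) on $\mathbb R^3\times\mathbb R^2$, a circle $\mathcal C$, a nonempty open set $\mathcal O$ and a constant $c>0$ such that the following statements hold for every $X^0\in\mathcal O$ and every sequence of candidates.*

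1. *The set of accumulation points of $\{X^k\}$ is $\mathcal C$.*
2. *The Clarke stationary points on $\mathcal C$ form an arc of relative length less than $\vartheta$. At every other point of $\mathcal C$, the function $\Phi$ has a negative directional derivative in a direction that changes only $x_1$.*
3. *Most iterates stay away from all stationary points:*
$$\liminf_{n\to\infty}\frac1n\,\#\{k<n:\ \operatorname{dist}(X^k,\operatorname{crit}\Phi)\ge c\}\ \ge\ 1-\vartheta.$$

**Remark 1.** If $C$ is so large that $f+C>\epsilon_0$, then $\Phi+C=|g|+|f+C|$. Smoothing the second term changes it only by a constant. So the example has the form $\|\mathbf g\|_{2,1}$ of the regularizer in [6], with two scalar features. We do not claim that these features come from the particular network trained there.

**Remark 2.** The objective is semialgebraic, so adding the KL property to the hypotheses of [6] does not help. On the other hand, no convex example of the form (1) exists. The values $\Phi_{\epsilon_k}(X^k)+\epsilon_k/2$ are nonincreasing, so $\Phi$ takes one value on all accumulation points. For convex $\Phi$, that value is the minimum by [6, Theorem 1].

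**Proof of Theorem 1.** Take a sufficiently small $\epsilon_*\le\epsilon_0$ from Lemma 2 and put $\Lambda=\sqrt{\epsilon_0/\epsilon_*}$. The required objective is obtained from that of Section 5.1 by replacing $f,g$ with $\Lambda^2f(\cdot/\Lambda)$ and $\Lambda^2g(\cdot/\Lambda)$.

Since $h_{\Lambda^2\epsilon}(\Lambda^2s)=\Lambda^2h_\epsilon(s)$, this change of scale preserves the trial steps and the tests (2) and (3). We may therefore study the unscaled objective at the levels $\epsilon=\epsilon_*\gamma^l$, with reduction threshold $\eta=\Lambda\sigma\gamma\epsilon$. We have $\sigma\gamma\epsilon\le\eta\le\sigma\sqrt{\epsilon_0\epsilon}$. Hence $\epsilon^2\le\eta\le\epsilon^{1/3}$ at every level, once $\epsilon_*$ is small.

Let $\mathcal O$ be the set of points that are ready at level $\epsilon_*$ and have $|\theta_1|<\lambda/8$. It is open and nonempty. Suppose a stage starts at a ready point. By Lemma 1 it makes a full lap, during which the gradient is too large for a reduction. If the lap ends with $|\theta_1|\le\lambda/4$, then Lemma 3 shows that the stage ends at a point that is ready at the next level.

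Each phase shifts $\theta_1$ by $O(\epsilon^q)$ modulo $2\pi$. Over all stages, these shifts sum to $O(\epsilon_*^q)<\lambda/8$. By induction, both lemmas apply at every stage.

Throughout a stage, $\Theta,r_1,r_2,w=O(\epsilon)$, and $\theta_1$ comes within $O(\epsilon^q)$ of every angle. So the set of accumulation points is the circle
$$\mathcal C=\{(R_1(z,0),R_2z):|z|=1\}.$$
This proves statement 1.

On $\mathcal C$ we have $F_+=F_-=0$ and $\nabla Q=0$. Hence
$$\partial^c\Phi=\operatorname{conv}\{A\nabla D,\ -B\nabla D-\chi\nabla w\}.$$
This segment contains $0$ when $\chi=0$, which is an arc of relative length $\lambda/\pi<\vartheta$. When $\chi>0$, move only the first block, with velocity $\dot\theta_1=1$, $\dot r_1=0$, $\dot w=2/\chi$. Then $\dot F_+=-A$ and $\dot F_-=B-2=-A$. So $\Phi$ has derivative $-A$ in this direction, and every Clarke subgradient has inner product $-A$ with it. This proves statement 2.

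The compact arc $\mathcal C\cap\{|\theta_1|\ge2\lambda\}$ has positive distance from the closed set $\operatorname{crit}\Phi$. For statement 3 it is therefore enough to count the iterates with $|\theta_1|<2\lambda$. By Lemmas 1 and 3, a stage of level $\epsilon$ contains at most
$$\frac{4\lambda+o(1)}{2\epsilon}+\epsilon^{-19/20}\le\frac{3\lambda}\epsilon$$
of them, and it has at least $6/(T\epsilon)$ iterates in all.

Let iteration $n$ belong to a stage of level $\epsilon$ other than the first. Then $n\ge6\gamma/(T\epsilon)$, while the number of such iterates so far is at most $3\lambda/((1-\gamma)\epsilon)$. Their proportion is at most $\lambda T/(2\gamma(1-\gamma))=\vartheta/2$. $\square$

## 6 Analysis of the Iteration Complexity

When $L_\epsilon=O(1/\epsilon)$ and the initial gap is $\Delta$, Theorem 1 of [6] bounds the number of iterations by $O((\Delta+1)\epsilon_{\rm tol}^{-4})$. In the next example one block oscillates without progress, while the other supplies just enough decrease to pass (3). The notation of Section 5 is no longer in force.

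**Theorem 2.** *Fix any parameters of Algorithm 1. There are $c,\bar\epsilon>0$, depending only on them, with the following property. For every $\epsilon_{\rm tol}\in(0,\bar\epsilon)$ and $\Delta\ge2\epsilon_0$, there are a convex objective on $\mathbb R\times\mathbb R$,*
$$\Phi(x_1,x_2)=|px_1|-bpx_1+\frac\zeta2x_2^2,\qquad 1\le p<\rho^{-1/2},\quad b,\zeta\in(0,\tfrac12],$$
*and a point $X^0$ with $\Phi(X^0)-\min\Phi=\Delta$, from which Algorithm 1 takes at least $c\Delta\epsilon_{\rm tol}^{-4}$ iterations for every sequence of candidates. Here the smoothing is (1) with $g=px_1$.*

**Remark 3.** All these objectives have $L_\epsilon\le1/(\rho\epsilon)+1$, so the upper bound of [6] applies to them with one constant. The distance from $X^0$ to the minimizer is of order $\Delta\epsilon_{\rm tol}^{-3/2}$. Thus the theorem concerns bounds in terms of the initial gap, such as that of [6]. It is a lower bound for LPAM, not for all first-order methods.

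**Proof of Theorem 2.** Let $\epsilon$ be the smallest level $\epsilon_0\gamma^l$ with $\sigma\epsilon\ge\epsilon_{\rm tol}$. The algorithm cannot stop before it completes this stage, and $\epsilon<\epsilon_{\rm tol}/(\sigma\gamma)$. Choose an integer $J\ge0$ and $p\in[1,\rho^{-1/2})$ with $\bar\alpha\rho^Jp^2=2\epsilon$. Put
$$b=\frac{2\sigma\epsilon}{1-\gamma},\qquad M=\frac{40\sigma^2}{\gamma^2\rho\bar\beta},\qquad \zeta=\frac{M\epsilon^3}\Delta,\qquad X^0=\big(0,\sqrt{2\Delta/\zeta}\big).$$
Write
$$S_k=\frac\zeta2(x_2^k)^2,\qquad F_k=\zeta|x_2^k|,\qquad E_k=\Phi_{\epsilon_k}(X^k)+\frac{\epsilon_k}2.$$
The sequence $E_k$ is nonincreasing, and $S_k\le E_k\le E_0\le5\Delta/4$. Hence $F_k^2=2\zeta S_k=O(\epsilon^3)$. All constants below are independent of $\Delta$.

*Step one: the second block moves slowly.* Consider an iteration with $\epsilon_k\ge\epsilon$, and let $d=(d_1,d_2)=X^{k+1}-X^k$. Convexity and the acceptance tests give
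$$S_k-S_{k+1}\le F_k|d_2|,\qquad E_k-E_{k+1}\ge a_0\|d\|^2,\quad\text{where }a_0=\min\{a,\delta\}.$$
We claim that, unless the iteration is the first of its stage,
$$S_k-S_{k+1}\le\tfrac12(E_k-E_{k+1})+C\epsilon^4.\tag{23}$$
Indeed, in that case $\|\nabla\Phi_{\epsilon_k}(X^k)\|\ge\sigma\gamma\epsilon$, and so $|\nabla_1\Phi_{\epsilon_k}(X^k)|\ge\sigma\gamma\epsilon/2$. An accepted candidate has $\|d\|\ge c\epsilon$ by (4), whence $F_k|d_2|\le a_0\|d\|^2/2$. An accepted trial of index $j$ has $|d_1|\ge c\rho^j\epsilon$, whence
$$F_k|d_2|=\bar\beta\rho^jF_k^2\le C\epsilon^2|d_1|\le\frac{a_0}2|d_1|^2+C\epsilon^4.$$
This proves (23).

For the $O(\log(1/\epsilon))$ iterations that begin a stage, Young's inequality gives (23) with $C\epsilon^3$ in place of $C\epsilon^4$. We sum over $k<n$ and use $E_0-E_n\le\Delta/4+(\Delta-S_n)$ to obtain
$$\Delta-S_n\le\Delta/4+Cn\epsilon^4+C\epsilon^3\log(1/\epsilon).$$
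Thus $S_n\ge\Delta/2$ for all $n\le c\Delta\epsilon^{-4}$ up to the end of the stage of level $\epsilon$.

*Step two: entry into the last stage.* Put $\xi=px_1/\epsilon-b$. The preceding stage ends with $|\nabla_1\Phi_{\epsilon/\gamma}|<\sigma\epsilon$. For small $\epsilon$, this forces $|\gamma px_1/\epsilon-b|<\sigma\epsilon$. Since $b(1/\gamma-1)=2\sigma\epsilon/\gamma$, the last stage begins with
$$\sigma\epsilon/\gamma<|\xi|<3\sigma\epsilon/\gamma.\tag{24}$$

*Step three: the oscillation persists.* Suppose that (24) holds and $S_k\ge\Delta/2$. Up to a constant, $\Phi_\epsilon=\epsilon\Psi(\xi)+\zeta x_2^2/2$. Here $\Psi$ is convex and nonnegative, and it equals $\xi^2/2$ on $[-1-b,1-b]$.

An accepted candidate would have $\|d\|\ge c\epsilon$ by (4). It would lower $\Phi_\epsilon$ by at most $\epsilon\xi^2/2+F_k\|d\|=o(\|d\|^2)$, which contradicts (2).

The trial of index $j$ gives $\xi^+=(1-2\rho^{j-J})\xi$. For $j<J$, the tangent line of $\Psi$ at $-\xi$ shows that
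$$\epsilon\Psi(\xi^+)-\epsilon\Psi(\xi)\ge2(\rho^{j-J}-1)\epsilon\xi^2\ge c\rho^{j-J}\epsilon^3.$$
The second block gains at most $\bar\beta\rho^jF_k^2=O(\rho^{j-J}\epsilon^4)$. So all these trials are rejected.

For $j=J$ we have $\xi^+=-\xi$. Since $F_k^2\ge M\epsilon^3$ and $\rho^J\ge2\rho\epsilon$, the decrease of $\Phi_\epsilon$ is at least
$$\tfrac12\bar\beta\rho^JF_k^2\ge\bar\beta\rho M\epsilon^4=40\sigma^2\epsilon^4/\gamma^2.$$
On the other hand, $\|d\|^2\le36\sigma^2\epsilon^4/\gamma^2+O(\epsilon^5)$. So this trial is accepted, and (24) is preserved. The gradient norm remains at least $|\xi|>\sigma\gamma\epsilon$, so the stage does not end.

By Step one, the last stage therefore cannot end within the first $c\Delta\epsilon^{-4}$ iterations. Since $\epsilon<\epsilon_{\rm tol}/(\sigma\gamma)$, the theorem follows. $\square$

### 6.1 Small initial steps

Both examples use accepted steps longer than $1/L_\epsilon$. Section 6.1 of [6] considers starting the line search below this size, in order to improve the decrease per step. That choice also removes the behavior in Theorem 1. The argument is a standard one, based on a descent inequality of the kind used in [1].

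**Proposition 1.** *Let $\Phi$ have the form (1) and let $\epsilon_{\rm tol}=0$. Suppose that at each level $\epsilon$ the line search starts from step sizes in $[c_0/L_\epsilon,1/L_\epsilon]$, for a fixed $c_0\in(0,1]$. Then every accumulation point of $\{X^k\}$ is Clarke stationary.*

**Proof of Proposition 1.** The accepted sizes $s_1,s_2$ are at most $1/L_\epsilon$, and $\min s_i\ge c_0\max s_i$. The descent lemma in each block and the Lipschitz continuity of the gradient give
$$\Phi_\epsilon(X)-\Phi_\epsilon(V)\ge\frac{\|V-X\|^2}{2\max s_i},\qquad \|\nabla\Phi_\epsilon(X)\|\le\frac{3\|V-X\|}{\min s_i}.$$
So the decrease is at least $(c_0/6)\|\nabla\Phi_\epsilon(X)\|\,\|V-X\|$. By (2) and (4), accepted candidates satisfy the same inequality with constant $a^2/\sqrt2$. Summing gives
$$\sum_k\|\nabla\Phi_{\epsilon_k}(X^k)\|\,\|X^{k+1}-X^k\|<\infty.\tag{25}$$

Let $\bar X$ be nonstationary. Then $\|\nabla\Phi_\epsilon\|\ge c$ on some ball about $\bar X$, for all small $\epsilon$. Every stage is finite, so every late stage ends outside this ball. If $\bar X$ were an accumulation point, the iterates would pass infinitely often from the concentric ball of half the radius to the outside. The steps that start in the ball would then have infinite total length, which contradicts (25). $\square$
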